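# Exact Rates of Kernel SGD for Continuous Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel stochastic gradient descent (SGD) solves entropic optimal transport between two densities from a stream of samples. Its original guarantee assumes that the dual potentials lie in the reproducing kernel Hilbert space. We show that for the quadratic cost and the Gaussian kernel they never do, and we determine how the algorithm behaves. The analysis rests on two facts: *(a)* the norm of the $k$-th iterate is $O(k^{1/4})$; *(b)* each potential is the logarithm of an entire function, whose complex zeros dictate the accuracy available at a given norm. We treat three settings. *(i)* For densities on convex bodies, the dual gap of the last iterate is almost surely $k^{-(\gamma+o(1))/\log\log k}$, where $\gamma$ is the Green function of the support at the nearest zero. *(ii)* For Gaussian mixtures, the error of the averaged iterate is $\exp(-\Theta(\sqrt{\log k}))$. At a fixed bandwidth, the rate is polynomial only when both marginals are Gaussian. A bandwidth of order $1/\sqrt{\log k}$ is the exact threshold for restoring a polynomial rate. *(iii)* Without its projection step, the algorithm diverges with positive probability between two uniform laws, whatever the step-size constant.

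## 1 Introduction

Entropic optimal transport (OT) [2] is usually computed after replacing the two input measures by finite samples. Genevay, Cuturi, Peyré and Bach [4] showed how to avoid this discretization. They wrote the dual objective as an expectation and ran SGD on it in a reproducing kernel Hilbert space (RKHS). Their convergence statement requires the optimal potentials to belong to that space, and they suggest the Gaussian kernel because it is universal. They also report that the bandwidth needs careful tuning, and that convergence between a Gaussian and a Gaussian mixture is slow even on the real line.

This slowness calls for an explanation. For the quadratic cost the potentials are real analytic, which looks like the best case for a Gaussian kernel. On compact sets they can also be estimated at the parametric rate [15]. We therefore ask how fast kernel SGD really is, and which feature of the transport problem sets its speed.

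**Previous works.** For smooth costs on bounded domains, the potentials lie in Sobolev spaces [3]. This justifies the assumption of [4] for Matérn kernels, but not for the Gaussian one. Online Sinkhorn [11] outperforms kernel SGD in experiments, and [5] observes that a single large exponential gradient can stall kernel SGD. A deterministic kernel ascent on the semi-dual reduces the squared maximum mean discrepancy between marginals at rate $O(1/k)$ [19]. That criterion is weaker than the dual gap studied here. We know of no earlier lower bound or divergence theorem for the algorithm of [4].

The limits of the Gaussian kernel are better understood in regression [7]. Its RKHS contains no nonzero polynomial [12, 20], its balls approximate finitely smooth functions only logarithmically [18], and gradient descent reaches few of its eigenfunctions [10]. These results do not give the rate for transport potentials. We borrow approximation by a Gaussian times a polynomial [9, 20], its link with potential theory [14], Fourier truncation [18, 21], and the comparison of SGD with its own earlier iterates [16]. Reading singularities from the zeros of a partition function goes back to Yang and Lee [24].

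**Contributions.** We first show that the assumption of [4] always fails for the Gaussian kernel (Proposition 2.1). We then prove that a single complex zero bounds the error from below on every large RKHS ball (Proposition 2.5). Our main result is the almost sure rate of the last iterate on convex bodies, with its exact constant, in every dimension (Proposition 3.1). For unbounded supports, we characterize the marginals with a polynomial rate and find the rate for Gaussian mixtures (Proposition 4.3). We also determine how the bandwidth must depend on the number of iterations (Proposition 4.4). Finally, the projection that appears in the convergence statement of [4], but not in its pseudo-code, cannot be dropped (Proposition 5.1).

**Notations.** On $\mathbb C^d$ we write $z\cdot z'=\sum_l z_lz'_l$, without conjugation. The supremum of $|f|$ on $K$ is $\|f\|_K$, and $\hat f$ is the Fourier transform. A convex body is a compact convex set with nonempty interior. We set
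$$N_k=\frac{\log k}{\log\log k}.$$
The letters $a,A$ denote deterministic positive constants that may change from line to line. They depend only on the problem, the parameters of the algorithm, and auxiliary quantities that have been fixed. In Section 2 and Lemma 4.2, they depend on the bandwidth $\sigma$ only through an upper bound for it.

## 2 Kernel SGD: Potentials, Partition Functions and Zeros

Throughout, $c(x,y)=|x-y|^2$ and $\varepsilon>0$. The probability measures $\mu,\nu$ on $\mathbb R^d$ have densities, each bounded below by a positive constant on some ball. They are sub-Gaussian: $\int e^{a|x|^2}d(\mu+\nu)<\infty$ for some $a>0$. We put $P=\mu\otimes\nu$.

**Dual Problem and Algorithm.** We also view a pair $w=(u,v)$ as the function $w(x,y)=u(x)+v(y)$. The dual objective
$$F(w)=\int\big(w-\varepsilon e^{(w-c)/\varepsilon}\big)\,dP$$
has a maximizer $w^\star=(u^\star,v^\star)\in L^1(\mu)\times L^1(\nu)$, unique up to shifts $(u^\star+t,v^\star-t)$. The optimal plan is $\pi^\star=pP$ with $p=e^{(w^\star-c)/\varepsilon}$, and it is the only coupling of $\mu$ and $\nu$ of this form [13].

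With $h_w=(w-w^\star)/\varepsilon$ and $\phi(t)=\sqrt{1+t^2}-1$, we measure errors by
$$\Delta(w)=F(w^\star)-F(w)=\varepsilon\int(e^{h_w}-1-h_w)\,d\pi^\star,\qquad D(w)=\int\phi(h_w)\,d\pi^\star .$$
The first is the dual gap, and the second is a robust mean squared error on the potentials. Both are convex in $w$. Since $\phi(t)\le\min(t^2,|t|)\le3(e^t-1-t)$, we have $\varepsilon D\le3\Delta$. Lower bounds on $D$ therefore apply to $\Delta$.

Let $\mathcal H$ be the RKHS of $\kappa(x,x')=e^{-|x-x'|^2/\sigma^2}$. For $\xi=(x,y)$ put $\Phi(\xi)=(\kappa(\cdot,x),\kappa(\cdot,y))\in\mathcal H^2$, so that $w(\xi)=\langle w,\Phi(\xi)\rangle$ and $\|\Phi(\xi)\|^2=2$. Given independent samples $\xi_k\sim P$, the algorithm of [4] starts from $w_0=0$ and sets
$$w_k=w_{k-1}+\alpha_k\Phi(\xi_k),\qquad \alpha_k=\Pi_{[-r,r]}\big(\eta_k(1-e^{s_k})\big),\qquad s_k=\frac{(w_{k-1}-c)(\xi_k)}{\varepsilon},\qquad \eta_k=\frac C{\sqrt k}.$$
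Here $\Pi$ denotes projection, and $C,r>0$ are arbitrary. We assume $r<\infty$ until Section 5. The averaged iterate is $\bar w_k=\frac1k\sum_{i=0}^{k-1}w_i$.

Dividing $x,y,\sigma$ by $\sqrt\varepsilon$ and $w,C,r$ by $\varepsilon$ reduces everything to $\varepsilon=1$. *All proofs are written for $\varepsilon=1$.*

We use two descriptions of $\mathcal H$ [20, 22]. It consists of the functions $u(x)=e^{-x\cdot x/\sigma^2}\sum_{m\in\mathbb N^d}b_mx^m$ for which the following norm is finite:
$$\|u\|^2=\sum_m m!\,(\sigma^2/2)^{|m|}b_m^2=A_d\,\sigma^{-d}\int|\hat u(\omega)|^2e^{\sigma^2|\omega|^2/4}d\omega.\tag{1}$$
By Cauchy–Schwarz, every $u\in\mathcal H$ is entire and satisfies
$$|u(z)|\le\|u\|\,e^{2|\mathrm{Im}\,z|^2/\sigma^2}.\tag{2}$$

**Partition Functions.** For $z\in\mathbb C^d$ define
$$Z_1(z)=\int e^{(v^\star(y)-(z-y)\cdot(z-y))/\varepsilon}d\nu(y),\qquad Z_2(z)=\int e^{(u^\star(x)-(z-x)\cdot(z-x))/\varepsilon}d\mu(x).$$
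The marginal constraints read $u^\star=-\varepsilon\log Z_1$ and $v^\star=-\varepsilon\log Z_2$. We use these formulas to define the potentials on all of $\mathbb R^d$.

**Proposition 2.1.** *(a) The functions $Z_j$ are entire, with $|Z_j(z)|\le Ae^{A|z|^2}$. The potentials grow at most quadratically on $\mathbb R^d$.*

*(b) No maximizer of $F$ belongs to $\mathcal H^2$.*

*(c) Both $Z_1$ and $Z_2$ are zero-free if and only if both $\mu$ and $\nu$ are Gaussian.*

*Proof.* (a) Jensen's inequality gives $v^\star(y)\le\int(|x-y|^2-u^\star(x))\,d\mu(x)\le|y|^2+A(1+|y|)$. The integrand of $Z_1$ is thus bounded by $Ae^{|z|^2+(2|z|+A)|y|}$. Since $\nu$ is sub-Gaussian, $Z_1$ is entire with the stated growth, and so $u^\star\ge-A(1+|x|^2)$. The remaining bounds follow by symmetry.

(b) Suppose that $(u^\star,v^\star)$ agrees almost everywhere with $(u,v)\in\mathcal H^2$. Then $Z_1e^u=1$ on a ball, hence on $\mathbb R^d$ by analyticity. By (2), $u$ and $v$ are bounded on $\mathbb R^d$. Dominated convergence then gives $Z_1(x)\to0$ as $|x|\to\infty$, a contradiction.

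(c) By Hadamard's theorem on complex lines, a zero-free entire function with the growth in (a) is the exponential of a polynomial of degree at most two. If both $Z_j$ are zero-free, both potentials are therefore quadratic. The measure $e^{v^\star(y)-|y|^2}d\nu(y)$ has Laplace transform $e^{|x|^2-u^\star(x)}$ at $2x$, so it is a multiple of a Gaussian law. The density of $\nu$ is then the exponential of a quadratic, and the same holds for $\mu$. Conversely, Gaussian marginals have quadratic potentials [6]. ∎

**Two Estimates on the Iterates.** The first estimate confines the iterates to a ball. The second shows that they compete with any element of a ball of comparable radius.

**Lemma 2.2.** *We have $\mathbb E\|w_k\|^2\le A\sqrt k$. Almost surely, $\|w_k\|$ and $\|\bar w_k\|$ are $O(k^{1/4})$. If the supports are compact, then $\|w_k\|\le Ak^{1/4}$ for every sequence of samples.*

*Proof.* We have $\|w_i\|^2-\|w_{i-1}\|^2=2\alpha_ic(\xi_i)+2\alpha_i(s_i+\alpha_i)$ and $\alpha_i\le\eta_i$. If $s_i\ge r$, then $\alpha_i(s_i+\alpha_i)\le0$. Otherwise we use $\alpha_is_i\le0$ and $|\alpha_i|\le\eta_ie^r$. Hence
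$$\|w_k\|^2\le2\sum_{i\le k}\eta_ic(\xi_i)+2e^{2r}\sum_{i\le k}\eta_i^2 .$$
All claims follow, the almost sure one by the law of large numbers and summation by parts. ∎

**Lemma 2.3.** *Assume $p\in L^{7/4}(P)$. Let $k\ge2$, $g\in\mathcal H^2$ and $\beta\in(0,1]$ satisfy $\|g\|\le k^{1/4}$ and $(P+\pi^\star)(|h_g|>\beta)\le k^{-2}$. Then*
$$\mathbb E D(\bar w_k)\le\frac1k\sum_{i<k}\mathbb ED(w_i)\le A\Big(\frac{\|g\|^2}{\sqrt k}+\beta^2+k^{-1/8}\Big).$$
*If $p\in L^\infty(P)$, the term $k^{-1/8}$ can be replaced by $k^{-1/2}\log k$.*

*Proof.* The first inequality is convexity. Fix a step $i\le k$. Write $\eta=\eta_i$, and let $h,b,p$ denote the values of $h_{w_{i-1}},h_g,p$ at $\xi_i$. Define $q$ by $\alpha_i=\eta(1-p-q)$, and set
$$X_i=\|w_i-g\|^2-\|w_{i-1}-g\|^2-2\eta(1-p)(h-b)=-2\eta q(h-b)+2\alpha_i^2 .$$
The term $(1-p)(h-b)$ has conditional mean zero. Indeed, $w_{i-1}-g$ is a sum of a function of $x$ and a function of $y$, and $P$ and $\pi^\star$ have the same marginals. Thus $\sum_{i\le k}\mathbb EX_i\ge-\|g\|^2$.

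Let $\lambda=\min(r/2,e^{-8r}/4)$, and let $E_i$ be the deterministic set where $|h_g|>\beta$ or $\eta(1+p)>\lambda$.

Suppose $\xi_i\notin E_i$. Then $q=\min(p(e^h-1),\,1-p+r/\eta)$, and the second entry is at least $p$. So $q$ has the sign of $h$, and
$$\tfrac12p\min(|h|,1)\le|q|\le p|h|e^{|h|},\qquad\eta|q|\le2r.$$
Separating the cases $|h|\ge8r$ and $|h|<8r$ gives $\eta|q|\le|h|/4$. Therefore
$$X_i\le-\eta|q|(|h|-2\beta)+4\eta^2(1+p)^2\le-\tfrac14\eta p\,\phi(h)+A\eta p\beta^2+4\eta^2(1+p)^2,$$
where the last step separates $|h|\ge4\beta$ from $|h|<4\beta$.

If $\xi_i\in E_i$, the bound $|\alpha_i|\le r$ gives
$$X_i+\tfrac14\eta p\,\phi(h)\le A(1+\eta p)(1+\|w_{i-1}\|+\|g\|)+\eta p\,|w^\star(\xi_i)|.$$
Take expectations, using Lemma 2.2 and $w^\star\in L^2(\pi^\star)$. We obtain $\mathbb EX_i+\frac14\eta\,\mathbb ED(w_{i-1})\le A(\eta\beta^2+R_i)$, where
$$R_i=\eta^2\int_{E_i^c}(1+p)^2dP+(i^{1/4}+\|g\|)\big(P(E_i)+\eta\pi^\star(E_i)\big)+\eta\,\pi^\star(E_i)^{1/2}.$$

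Markov's inequality gives $P(E_i)\le A\eta^{7/4}$ and $\pi^\star(E_i)\le A\eta^{3/4}$. The first term of $R_i$ is at most $A\eta^{7/4}$, since $\eta(1+p)\le\lambda$ outside $E_i$. Hence $R_i\le Ak^{1/4}\eta^{7/4}$ and $\sum_iR_i\le Ak^{3/8}$. If $p$ is bounded, then $(P+\pi^\star)(E_i)\le k^{-2}$ beyond a fixed index, so $\sum_iR_i\le A(\log k+\|g\|)$. Summing over $i$ and using $\eta_i\ge C/\sqrt k$ concludes the proof. ∎

**Lower Bounds from a Single Zero.** The Green function, or Siciak extremal function, of a convex body $K\subset\mathbb R^d$ is
$$V_K(z)=\sup\Big\{\frac{\log|q(z)|}{\deg q}\ :\ q\text{ a nonconstant polynomial},\ \|q\|_K\le1\Big\},\qquad z\in\mathbb C^d.$$
It is continuous and nonnegative, vanishes exactly on $K$, and tends to infinity with $|z|$ [8]. For example, $V_{[-1,1]}(z)=\log|z+\sqrt{z^2-1}|$. We need three classical facts, in which $q$ and $q_n$ have degree at most $n$.

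- **(P1)** $|q(z)|\le\|q\|_Ke^{nV_K(z)}$, by definition.
- **(P2)** If $f$ is holomorphic on $\{V_K<\lambda\}$, there are polynomials $q_n$ with $\|f-q_n\|_K\le e^{-(\lambda-o(1))n}$. This is the Bernstein–Walsh–Siciak theorem [17].
- **(P3)** $\|\nabla q\|_K\le An^2\|q\|_K$ [23]. Consequently $|q|\ge\|q\|_K/2$ on a subset of $K$ of volume at least $an^{-2d}$, and $\|q\|_{C^1(K)}\le An^{2d+2}\|q\|_{L^1(K)}$.

Fix convex bodies $K_1,K_2$ on which the densities of $\mu,\nu$ are bounded below, and let $K=K_1\times K_2$. For a large constant $B$, consider the balls
$$\mathcal B_n=\{w\in\mathcal H^2:\ 1+\|w\|\le(\sigma^2n/B)^{n/2}\}.$$
Their elements behave like polynomials of degree $n$. More precisely, fix $A_0,\rho,\Lambda\ge1$ and let $B$ be large enough. For $w\in\mathcal B_n$ and $f$ entire, with Taylor polynomial $T_nf$ of degree $n$ at the origin,
$$|f(z)|\le(1+\|w\|)e^{A_0(1+|z|^2)/\sigma^2}\ \text{ on }\mathbb C^d\quad\Longrightarrow\quad\sup_{|z|\le\rho}|f-T_nf|\le e^{-\Lambda n}.\tag{3}$$
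Indeed, Cauchy's estimates on the ball of radius $\sigma\sqrt n\ge\sqrt B\ge2\rho$ bound the remainder by $(e^{2A_0}\rho/\sqrt B)^n$.

**Lemma 2.4.** *Fix $\Lambda\ge1$ and let $B$ be large enough. Every $w\in\mathcal B_n$ with $D(w)\le1$ satisfies*
$$\|h_w\|_{C^1(K)}\le An^{4d+2}\big(\sqrt{D(w)}+e^{-\Lambda n}\big).$$

*Proof.* The density of $\pi^\star$ is bounded below on $K$, so Jensen's inequality gives $\|h_w\|_{L^1(K)}\le A\sqrt{D(w)}$. By (2), (3) and Cauchy's estimates, $w$ is within $Ae^{-\Lambda n}$ in $C^1(K)$ of a polynomial of degree $n$.

The function $w^\star$ is holomorphic near $K$, so (P2) gives polynomials converging to it geometrically. By (P3) applied to successive differences, they converge geometrically in $C^1(K)$. Thus $h_w$ is within $Ae^{-\Lambda n}$ in $C^1(K)$ of a polynomial of degree at most $An$. Apply (P3), in dimension $2d$, to that polynomial. ∎

**Proposition 2.5.** *Let $Z_1(\zeta)=0$ and $\delta>0$. There are constants $B,n_0$ such that*
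$$D(w)\ge e^{-2(V_{K_1}(\zeta)+\delta)n}\qquad\text{for all }n\ge n_0\text{ and }w\in\mathcal B_n .$$
*The same holds for $Z_2$ and $K_2$.*

*Proof.* Let $\partial=\sum_l\zeta_l\partial_l$. For $w=(u,v)$, consider the entire function
$$G_u=Z_1\,\partial u+\partial Z_1,\qquad\text{which equals }Z_1\,\partial(u-u^\star)\text{ on }\mathbb R^d.$$
Since $Z_1(0)>0$, we have $Z_1((1+t)\zeta)=bt^j+O(t^{j+1})$ for some $b\neq0$ and $j\ge1$. Then $G_u((1+t)\zeta)=jb\,t^{j-1}+O(t^j)$. The leading coefficient does not depend on $u$. By Cauchy's estimate, each bounded neighborhood $U$ of $\zeta$ thus has a constant $a_U>0$ such that
$$\|G_u\|_U\ge a_U\qquad\text{for every entire }u.\tag{4}$$

Let $\lambda=V_{K_1}(\zeta)+\delta/2$ and $\Lambda=\lambda+1$, and choose $U$ on which $V_{K_1}\le\lambda$. We may assume $D(w)\le1$. By (2), Proposition 2.1(a) and Cauchy's estimates, (3) applies to $G_u$. Using (P1) for $T_nG_u$ and then Lemma 2.4, we get
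$$a_U\le e^{-\Lambda n}+e^{\lambda n}\big(\|G_u\|_{K_1}+e^{-\Lambda n}\big)\le An^{4d+2}\big(e^{\lambda n}\sqrt{D(w)}+e^{-n}\big).$$
This gives the claim for large $n$. ∎

For fixed $\sigma$ and $n=\lceil(1+\delta)N_k/2\rceil$, the radius of $\mathcal B_n$ is $k^{(1+\delta)/4+o(1)}$. Since $\delta$ is arbitrary, Lemma 2.2 gives, almost surely,
$$\min\big(D(w_k),D(\bar w_k)\big)\ge\exp\big(-(V_{K_1}(\zeta)+o(1))N_k\big).\tag{5}$$
Only the norm of the iterates was used. A zero therefore rules out a polynomial rate for every method whose $k$-th output has norm polynomial in $k$.

## 3 Compactly Supported Optimal Transport

In this section, $\mu$ and $\nu$ are supported on convex bodies $K_1$ and $K_2$, on which their densities are bounded below by positive constants. Define
$$\gamma=\min\Big(\inf_{Z_1(\zeta)=0}V_{K_1}(\zeta),\ \inf_{Z_2(\zeta)=0}V_{K_2}(\zeta)\Big).$$
This number is finite by Proposition 2.1(c), and positive because $Z_j>0$ on $K_j$. It depends only on $\mu$, $\nu$ and $\varepsilon$.

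**Exact Rate of the Last Iterate.** Our main result is that the algorithm attains the lower bound (5).

**Proposition 3.1.** *For all $\sigma,C,r\in(0,\infty)$, almost surely,*
$$\Delta(w_k)=\exp\Big(-(\gamma+o(1))\frac{\log k}{\log\log k}\Big),\qquad\|w_k-w^\star\|_K=\exp\Big(-\big(\tfrac\gamma2+o(1)\big)\frac{\log k}{\log\log k}\Big).$$

*Proof.* Write $h_i=h_{w_i}$ and $\Delta_i=\Delta(w_i)$. Both lower bounds follow from (5), since $D(w_i)\le3\Delta_i$ and $D(w_i)\le\|h_i\|_K^2$. By Lemma 2.4 with $n=\lceil N_k\rceil$ and $\Lambda\ge\gamma$, the upper bound on $\Delta_k$ implies the one on $\|h_k\|_K$. We prove the former in three steps.

*Step 1: approximation.* Let $x_0\in K_1$ and $t\in[0,1]$. The map $z\mapsto x_0+t(z-x_0)$ sends $K_1$ into itself, so by (P1) it does not increase $V_{K_1}$. The open set $\{V_{K_1}<\gamma\}$ is therefore star-shaped. It contains no zero of $Z_1$, so $u^\star=-\log Z_1$ extends holomorphically from $K_1$ to this set.

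Apply (P2) to $e^{z\cdot z/\sigma^2}u^\star(z)$. Taking real parts, we may assume that the polynomials $q_n$ are real. They are uniformly bounded on $K_1$, so their coefficients are at most $A^n$ by (P1) and Cauchy's estimates. By (1), $\|e^{-x\cdot x/\sigma^2}q_n\|^2\le(An)^n$. Treating $v^\star$ in the same way, we obtain $g_n\in\mathcal H^2$ with
$$\|g_n\|^2\le(An)^n,\qquad\|h_{g_n}\|_K\le e^{-(\gamma-o(1))n}.$$

*Step 2: a good iterate in each dyadic block.* For $n=\lfloor(1-\delta)N_k/2\rfloor$ we have $\|g_n\|^2\le k^{(1-\delta)/2+o(1)}$. Apply Lemma 2.3 with horizon $2k$. Since $\delta$ is arbitrary,
$$\mathbb E\min_{k\le j<2k}D(w_j)\le e^{-(\gamma-o(1))N_k}.$$
From now on $k$ runs over the powers of two, along which $\sum_ke^{-\delta N_k}<\infty$ for every $\delta>0$. By Markov's inequality and Borel–Cantelli, there are almost surely indices $j=j(k)\in[k,2k)$ with $D(w_j)\le e^{-(\gamma-o(1))N_k}$.

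Call an index $i$ *regular* if $\|h_i\|_K\le1$. For such an index, $\Delta_i\le AD(w_i)$. For large $k$, Lemma 2.2 places every $w_i$ with $i\le4k$ in $\mathcal B_{\lceil N_k\rceil}$. Lemma 2.4 then gives
$$i\le4k\ \text{ and }\ D(w_i)\le e^{-\gamma N_k/2}\quad\Longrightarrow\quad i\text{ is regular}.\tag{6}$$
In particular, $j$ is regular and $\Delta_j\le e^{-(\gamma-o(1))N_k}$.

*Step 3: the gap barely increases.* Let $k$ be large and $k<i\le4k$. If $i-1$ is regular, the projection is inactive at step $i$, and both $|\alpha_i|$ and $|\Delta_i-\Delta_{i-1}|$ are at most $A/\sqrt k$. For $k\le l<i$ set
$$Y_{l,i}=\alpha_i\,(h_{i-1}-h_l)(\xi_i)\ \mathbf 1\{l\text{ and }i-1\text{ are regular}\}.$$
Then $|Y_{l,i}|\le A/\sqrt k$. When $l$ and $i-1$ are regular, convexity gives
$$\mathbb E[Y_{l,i}\mid\xi_1,\dots,\xi_{i-1}]=-\eta_i\int(e^{h_{i-1}}-1)(h_{i-1}-h_l)\,d\pi^\star\le-\eta_i(\Delta_{i-1}-\Delta_l).$$

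Consider $k\le l<b\le4k$ with $b-l\ge k^{1/4}$. By Azuma's inequality, the probability that $\sum_{i=l+1}^bY_{l,i}$ exceeds the sum of its conditional means by more than $(b-l)k^{-1/2-1/9}$ is at most $\exp(-ak^{1/36})$. Almost surely, for large $k$, this happens for no such pair $(l,b)$. If all indices in $[l,b)$ are regular, we also have
$$0\le\tfrac12\|w_b-w_l\|^2=\sum_{i=l+1}^b(Y_{l,i}+\alpha_i^2),$$
and therefore
$$\sum_{i=l}^{b-1}\eta_{i+1}(\Delta_i-\Delta_l)\le2(b-l)k^{-1/2-1/9}.\tag{7}$$

Now let $b\in(j,4k]$, and suppose that all indices in $[j,b)$ are regular. For $1\le L\le b-j$, put $M(L)=\min_{b-L\le i<b}\Delta_i$. We claim that
$$M(\lceil L/2\rceil)\le M(L)+Ak^{-1/9}\qquad\text{if }L\ge2k^{1/4}.$$
Let $l$ attain $M(L)$. If $l\ge b-\lceil L/2\rceil$, the two minima coincide. Otherwise (7) applies. All its terms are nonnegative, and each of the last $\lceil L/2\rceil$ is at least $\eta_{4k}(M(\lceil L/2\rceil)-M(L))$. This proves the claim.

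Starting from $M(b-j)\le\Delta_j$, after $O(\log k)$ halvings we find an index $i\in[j,b)$ with $b-i\le2k^{1/4}$ and $\Delta_i\le\Delta_j+Ak^{-1/9}\log k$. The remaining steps change the gap by at most $Ak^{-1/4}$. Hence
$$\Delta_b\le\Delta_j+k^{-1/10}\le e^{-(\gamma-o(1))N_k}.$$
By (6), $b$ is regular. By induction, the bound holds for every $b\in(j,4k]$. The intervals $[2k,4k]$ cover all large integers, and $N_b\sim N_k$ on them. ∎

**Illustration.** Let $\mu=\nu$ have density proportional to $\sinh(2x/\varepsilon)/x$ on $[-1,1]$. The law proportional to $e^{2xy/\varepsilon}dx\,dy$ on $[-1,1]^2$ has these marginals and the required product form, so it is $\pi^\star$. Both partition functions are multiples of $e^{-z^2/\varepsilon}\sinh(2z/\varepsilon)/z$. The nearest zeros are $\pm\mathrm i\pi\varepsilon/2$, which gives
$$\gamma=\operatorname{arcsinh}(\pi\varepsilon/2).$$
Keeping the gap below $\delta$ thus takes $(1/\delta)^{(1/\gamma+o(1))\log\log(1/\delta)}$ iterations, with $1/\gamma\approx6.4$ for $\varepsilon=0.1$. The bandwidth and the step-size constant affect only the $o(1)$ term, which need not be small at practical values of $k$.

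## 4 Optimal Transport between Gaussian Mixtures

Call a measure *Gaussian-like* if its density is $e^{-Q+\psi}$, where $Q$ is a positive definite quadratic form and $|\psi(y)-\psi(y')|\le A(1+|y-y'|)$. Every Gaussian is Gaussian-like. So is every finite mixture of isotropic Gaussians. To see this, take $Q$ from the components of largest variance, and note that the other components are bounded by a multiple of these. The class thus contains the one-dimensional marginals tested in [4].

**Approximation of the Potentials.** Let $\pi_x$ and $\pi_y$ denote the conditional laws of $\pi^\star$ given $x$ and given $y$. They are defined for all $x,y\in\mathbb R^d$ through $p$. Differentiating $u^\star=-\log Z_1$ gives
$$\nabla u^\star(x)=2(x-\bar y_x),\qquad\nabla^2u^\star(x)=2I-4\,\mathrm{Cov}(\pi_x),\tag{8}$$
where $\bar y_x$ is the mean of $\pi_x$. Similar formulas hold for $v^\star$.

**Lemma 4.1.** *If $\mu$ and $\nu$ are Gaussian-like, the covariances of $\pi_x$ and $\pi_y$ are uniformly bounded, and $p\in L^{7/4}(P)$.*

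*Proof.* The density of $\pi_x$ is proportional to $e^{-U_x+\psi}$, where $U_x(y)=Q(y)+|y|^2-v^\star(y)-2x\cdot y$. By (8), $\nabla^2U_x\succeq\nabla^2Q$. By Caffarelli's contraction theorem [1], the law $\rho_x\propto e^{-U_x}$ is the image of a standard Gaussian under a map whose Lipschitz constant is bounded independently of $x$.

Let $m_x$ be the image of $0$. Every exponential moment of $|y-m_x|$ under $\rho_x$ is bounded uniformly in $x$. Jensen's inequality for the normalizing constant gives $d\pi_x/d\rho_x\le Ae^{A|y-m_x|}$. Hence $\int|y-m_x|^2d\pi_x\le A$. The same argument applies to $\pi_y$.

Now (8) also gives $\nabla^2U_x\preceq AI$. Identifying measures with their densities, we get
$$1\ge\pi_x(y)\int_{|e|\le1}\exp(-\nabla U_x(y)\cdot e-A)\,de\ge a\,\pi_x(y).$$
Thus $p(x,y)\le A/\nu(y)$, and $\int p^{7/4}dP=\int p^{3/4}d\pi^\star\le A\int\nu(y)^{1/4}dy<\infty$. ∎

Both conclusions also hold when the supports are compact.

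**Lemma 4.2.** *Assume that the conditional covariances are uniformly bounded. There is $\tau>0$ with the following property. For all large $k$ and all $\Omega\ge1$, some $g\in\mathcal H^2$ satisfies $(P+\pi^\star)(|h_g|>\beta)\le k^{-2}$, with*
$$\|g\|^2\le A\sigma^{-d}(\log k)^{2d+4}e^{\sigma^2\Omega^2/4},\qquad\beta=A(\log k)^{d+2}e^{-\tau\Omega/2}+A/k.$$
*If both marginals are Gaussian, $e^{-\tau\Omega/2}$ can be replaced by $e^{-a\Omega^2}$.*

*Proof.* For $x,t\in\mathbb R^d$,
$$\frac{Z_1(x+\mathrm it)}{Z_1(x)}=e^{|t|^2+2\mathrm it\cdot(\bar y_x-x)}\int e^{2\mathrm it\cdot(y-\bar y_x)}d\pi_x(y).$$
For $\tau$ small and $|t|\le2\tau$, the integral is within $1/2$ of $1$. Together with (8), this shows that $u^\star$ extends holomorphically to $|\mathrm{Im}\,z|<2\tau$, with $|u^\star(z)|\le A(1+|z|^2)$.

Let $L=\log k$ and $f=\chi u^\star$, where $\chi(z)=\pi^{-d/2}\int_{|x'|\le2L}e^{-(z-x')\cdot(z-x')}dx'$. Then $|f-u^\star|\le A/k$ for real $|x|\le L$. Since $|\chi(x+\mathrm it)|\le e^{|t|^2}\chi(x)$,
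$$\int|f(x+\mathrm it)|\,dx\le AL^{d+2}(1+|t|^2)e^{|t|^2}.$$
Shifting the contour by $|t|=\tau$ gives $|\hat f(\omega)|\le AL^{d+2}e^{-\tau|\omega|}$. If $u^\star$ is quadratic, we may take $|t|=|\omega|/2$ and obtain $|\hat f(\omega)|\le AL^{d+2}(1+|\omega|^2)e^{-|\omega|^2/4}$.

Define the first component of $g$ by restricting $\hat f$ to $|\omega|\le\Omega$, and the second in the same way. The norm bound follows from (1). Fourier inversion gives $|h_g|\le\beta$ for $|x|,|y|\le L$. The complement of this set has $(P+\pi^\star)$-measure at most $Ae^{-aL^2}\le k^{-2}$. ∎

**Rates at a Fixed Bandwidth.** Gaussian pairs turn out to be the only ones on which the algorithm is fast.

**Proposition 4.3.** *Fix $\sigma,C,r\in(0,\infty)$.*

*(a) Under the standing assumptions of Section 2, $\mathbb ED(\bar w_k)=O(k^{-a})$ for some $a>0$ if and only if both marginals are Gaussian.*

*(b) If the marginals are Gaussian-like but not both Gaussian, then*
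$$\mathbb ED(\bar w_k)=\exp\big(-\Theta(\sqrt{\log k})\big).$$
*Moreover, almost surely, both $D(w_k)$ and $D(\bar w_k)$ exceed $e^{-A\sqrt{\log k}}$ for all large $k$.*

*Proof.* Take $\Omega=\sqrt{\log k}/\sigma$ in Lemma 4.2. Then $\|g\|^2\le k^{1/4+o(1)}$ and $\beta\le e^{-a\sqrt{\log k}}$, with $\beta\le k^{-a}$ in the Gaussian case. Lemmas 4.1 and 2.3 give both upper bounds. The converse in (a) follows from Proposition 2.1(c) and (5).

For the lower bound in (b), we may assume by symmetry that $Z_1(\zeta)=0$. Let $w=(u,v)\in\mathcal H^2$ satisfy $D(w)\le1$, and put $R=2+\|w\|$. The density of $\pi^\star$ is at least $e^{-A(1+|x|^2+|y|^2)}$. By averaging over $|y|\le1$ and Jensen's inequality, some $y$ is such that $f=h_w(\cdot,y)$ satisfies
$$\int|f(x)|e^{-A|x|^2}dx\le A\sqrt{D(w)}.$$

Let $H(z)=e^{-Mz\cdot z}G_u(z)$, where $M$ is a large constant. On $\mathbb R^d$ we have $H=e^{-M|x|^2}Z_1\partial f$, so integration by parts gives
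$$|\hat H(\omega)|\le A(1+|\omega|)\sqrt{D(w)}.$$
By (2) and Proposition 2.1(a), we also have $|H(x+\mathrm it)|\le ARe^{-|x|^2+A|t|^2}$. A contour shift then gives $|\hat H(\omega)|\le ARe^{-a|\omega|^2}$.

Apply Fourier inversion on a bounded neighborhood $U$ of $\zeta$, using the first bound for $|\omega|\le\Omega$ and the second beyond. By (4), for every $\Omega\ge1$,
$$a\le\|H\|_U\le Ae^{A\Omega}\sqrt{D(w)}+ARe^{-a\Omega^2}.$$
Taking $\Omega$ to be a large multiple of $\sqrt{\log R}$ yields $D(w)\ge e^{-A\sqrt{\log R}}$. Lemma 2.2 now gives the almost sure bound, and hence the bound in expectation. ∎

**Choice of the Bandwidth.** These obstructions disappear if the bandwidth shrinks slowly with the number of iterations.

**Proposition 4.4.** *Let $\mu,\nu$ be as in Proposition 3.1 or Proposition 4.3(b). For each $k\ge3$, run $k$ iterations with a bandwidth $\sigma_k\in[1/\log k,1]$. Then $\mathbb ED(\bar w_k)=O(k^{-a})$ for some $a>0$ if and only if*
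$$\sigma_k=O\big(1/\sqrt{\log k}\big).$$
*In the compact case, $\sigma_k=1/\log k$ gives $\mathbb ED(\bar w_k)=O\big((\log k)^{3d+4}/\sqrt k\big)$.*

*Proof.* If $\sigma_k^2\log k\le M$, take $\Omega=(\log k)/\sqrt M$ in Lemma 4.2. Then $\|g\|^2\le k^{1/4+o(1)}$ and $\beta\le k^{-a}$, so Lemma 2.3 gives a polynomial rate. For the last assertion, take $\Omega=(\log k)/\tau$ and use that $p$ is bounded on $K$.

Conversely, suppose that $\sigma_k^2\log k\to\infty$ along a subsequence. Fix $\delta>0$ and let $n=\lceil\delta\log k\rceil$. Along this subsequence, the radius of $\mathcal B_n$ exceeds every power of $k$, so $\bar w_k\in\mathcal B_n$ with probability tending to one. Proposition 2.5, whose constants are uniform for bounded $\sigma$, gives $\mathbb ED(\bar w_k)\ge k^{-A\delta}$ with $A$ independent of $\delta$. This excludes every polynomial rate. ∎

## 5 Continuous Optimal Transport without Projection

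The pseudo-code in [4, Algorithm 3] has no projection, which corresponds to $r=\infty$. Positive coefficients are still at most $\eta_k$, but negative ones can be exponentially large.

**Proposition 5.1.** *Let $r=\infty$, and let $\varepsilon,\sigma,C>0$ be arbitrary.*

*(a) In the setting of Section 3, almost surely, either the conclusions of Proposition 3.1 hold or $\limsup_k\Delta(w_k)=\infty$.*

*(b) If $\mu=\nu$ is uniform on an interval, the second alternative has positive probability.*

*Proof of (a).* If $\sup_k|\alpha_k|<\infty$, the trajectory coincides with the projected one for some integer radius. Proposition 3.1 holds almost surely for all integer radii at once.

Otherwise, note that $\int(w_k-w_{k-1})\,d\pi^\star$ has modulus at least $a|\alpha_k|$, because the kernel is bounded below on compact sets. So $\int h_{w_k}d\pi^\star$ is unbounded. By Jensen's inequality, $\Delta(w_k)$ is unbounded too. ∎

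Part (b) is proved in Appendix A. After a large negative step, the potentials recover slowly, and they first become too large in a tiny corner of the domain. By the time a sample lands there, the overshoot is large enough to trigger an exponentially larger negative step.

## Conclusion

For the quadratic cost, the speed of Gaussian-kernel SGD is set by the complex zeros of two partition functions. These zeros exist unless both marginals are Gaussian, so Gaussian test cases give an optimistic picture of the method. For the compact and Gaussian-like marginals studied here, keeping the projection and shrinking the bandwidth logarithmically restores a polynomial rate. We have not determined the sharp constant or the behavior of the last iterate from above for Gaussian mixtures. Nor have we estimated the probability of divergence without projection, which may be very small.

## A Divergence of Kernel SGD when $r=\infty$

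After translating and rescaling, $\varepsilon=1$ and $P$ is uniform on $K=[0,\ell]^2$. Let $o=(0,0)$ and $o'=(\ell,\ell)$. Given $\rho>0$, we say that a *crash of size $\Lambda$ at $o$* occurs at time $j$ if
$$j\le\Lambda\qquad\text{and}\qquad\|w_j+\Lambda\Phi(o)\|\le\rho\Lambda.$$
Crashes at $o'$ are defined in the same way. The first lemma shows that large crashes reproduce, and the second that they can occur.

**Lemma A.1.** *There are $\rho,\Lambda_0>0$ with the following property. Suppose that a crash of size $\Lambda\ge\Lambda_0$ occurs at one of the two corners at time $j$. Then there is a stopping time $T>j$ such that, with conditional probability at least $1-A\Lambda^{-1/10}$, a crash of size $|\alpha_T|\ge\exp(\Lambda^{1/10}/3)$ occurs at the other corner at time $T$.*

*Proof.* By symmetry, assume that the crash is at $o$, and condition on the first $j$ samples. Let $m=\mathbb E\Phi(\xi_1)=(m_1,m_1)$. The ratio
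$$\frac{m_1(x)}{\kappa(x,0)}=\int e^{(2xx'-x'^2)/\sigma^2}d\mu(x')$$
has a positive derivative. Set $\theta=\kappa(\ell,0)/m_1(\ell)$. The function $\Psi=\theta m-\Phi(o)$ is then negative on $K\setminus\{o'\}$, vanishes at $o'$, and has positive partial derivatives there. The RKHS norm controls the $C^1(K)$ norm. So every $f\in\mathcal H^2$ close enough to $\Psi$ satisfies
$$a|\xi-o'|\le f(o')-f(\xi)\le A|\xi-o'|\ \text{ on }K,\qquad\partial_xf\ge a\ \text{ on a fixed neighborhood of }o'.\tag{9}$$

Put $S=\Lambda^{1/10}$ and $H=\Lambda^{2/5}$. For $i\ge j$ define
$$t_i=\sum_{l=j+1}^i\eta_l,\qquad f_i=w_j+t_im,\qquad\tilde w_i=w_j+\sum_{l=j+1}^i\eta_l\Phi(\xi_l).$$
The functions $f_i$ are deterministic and increase pointwise. Let $I=\{i>j:|f_{i-1}(o')|\le H\}$. For $i\in I$ we have $|t_{i-1}/\Lambda-\theta|\le A(\rho+H/\Lambda)$. For small $\rho$ and large $\Lambda$, (9) therefore applies to $f_{i-1}/\Lambda$.

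Since $j\le\Lambda$, the indices in $I$ are of order $\Lambda^2$. Along $I$, the value $f_{i-1}(o')$ thus increases by steps of order $1/\Lambda$, and $|I|$ is of order $H\Lambda$. For indices $i$ before $I$, monotonicity and (9) give $f_{i-1}<-S$ on all of $K$. Consider three events.

1. *No $i\in I$ has $|f_{i-1}(\xi_i)|\le S$.* By (9), the set $\{|f_{i-1}|\le S\}$ lies within $AH/\Lambda$ of $o'$, and its sections in $x$ have length at most $AS/\Lambda$. The failure probability is at most $A|I|HS/\Lambda^2\le A\Lambda^{-1/10}$.
2. *Some $i\in I$ has $f_{i-1}(\xi_i)>S$.* At least $aH\Lambda$ indices in $I$ satisfy $f_{i-1}(o')\ge H/2$. By (9), each succeeds independently with probability at least $a(H/\Lambda)^2$. The failure probability is at most $\exp(-a\Lambda^{1/5})$.
3. *$\|\tilde w_i-f_i\|\le S/4$ for all $j\le i\le\max I$.* By Doob's inequality, the failure probability is at most $AS^{-2}\log\Lambda$.

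Let $T$ be the first $i>j$ with $f_{i-1}(\xi_i)\ge-S$. On these three events, $T\in I$ and $f_{T-1}(\xi_T)>S$.

Since $\alpha_i\le\eta_i$ and $\kappa>0$, we have $w_i\le\tilde w_i$ pointwise. Thus $s_i\le-S/2$ for $j<i<T$, and
$$\|w_{T-1}-\tilde w_{T-1}\|\le A\Lambda e^{-S/2}\le1.$$
It follows that $s_T\ge S/2$, so $\Lambda':=-\alpha_T\ge e^{S/3}$ for large $\Lambda$. Finally, $T\le A\Lambda^2\le\Lambda'$ and $|\xi_T-o'|\le AH/\Lambda$, whence
$$\|w_T+\Lambda'\Phi(o')\|\le A\Lambda+A\Lambda'H/\Lambda\le\rho\Lambda'.\qquad∎$$

**Lemma A.2.** *For all $\rho,\Lambda_0>0$, a crash of size at least $\Lambda_0$ at $o$ occurs with positive probability.*

*Proof.* The iterates depend continuously on finitely many samples. It therefore suffices to find one finite sequence in $K$ that produces such a crash with strict inequalities.

Take $0<\delta<x_0<\ell/2$ and $x_1=x_0+\ell/2$, and consider the four points
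$$\xi^1=(x_0,0),\quad\xi^2=(x_1,0),\quad\xi^3=(x_1,\ell),\quad\xi^4=(x_0-\delta,\ell).$$
For $w=(u,v)$, the alternating sum $w(\xi^4)-w(\xi^3)+w(\xi^2)-w(\xi^1)$ equals $u(x_0-\delta)-u(x_0)$. The same sum for $c$ tends to $\ell^2$ as $\delta\to0$.

Let $E_\delta$ be the span of the four vectors $\Phi(\xi^l)$. It has the basis
$$\Phi(\xi^1),\quad\Phi(\xi^2),\quad\Phi(\xi^3),\quad\delta^{-1}\big(\kappa(\cdot,x_0-\delta)-\kappa(\cdot,x_0),\,0\big),$$
which converges to a linearly independent family as $\delta\to0$. For small $\delta$ we thus have
$$\max_l|f(\xi^l)|\ge a\delta\|f\|\qquad\text{for all }f\in E_\delta.\tag{10}$$
Let $g_\delta\in E_\delta$ interpolate $c$ at the four points. Then $\delta g_\delta$ converges to the element $g_0=(u_0,v_0)$ of the limiting span that vanishes at $\xi^1,\xi^2,\xi^3$ and has $u_0'(x_0)=-\ell^2$.

By translation invariance, $u_0=U(\cdot-x_0)$ for a function $U$ independent of $x_0$. Hence $g_0(o)=g_0(o)-g_0(\xi^1)=U(-x_0)-U(0)$, which is positive for small $x_0$. Fix such an $x_0$. For small $\delta$,
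$$\|g_\delta\|\le A/\delta,\qquad g_\delta(o)\ge a/\delta.$$

We now steer the algorithm toward $g_\delta$. First repeat the sample $o$, which leaves $w=0$ unchanged, until $\eta_i\le1/8$. Then, at each step, choose one of the four points where $w_{i-1}-c\ge1$ if there is one. If there is none, choose one that maximizes $|w_{i-1}-c|$.

The iterates stay in $E_\delta$. The four values of $w_i-c$ never exceed $2$, because they increase only when all are below $1$, and then by at most $2\eta_i$. Thus $|\alpha_i|\le|s_i|/2$, and
$$\|w_i-g_\delta\|^2-\|w_{i-1}-g_\delta\|^2=2\alpha_is_i+2\alpha_i^2\le-\tfrac12\eta_i\min(s_i^2,1).$$
In particular $\|w_{i-1}-g_\delta\|\le A/\delta$. By (10) and the choice of the sample, the right side is then at most $-a\eta_i\delta^2\|w_{i-1}-g_\delta\|^2$. For small $\delta$ and $n=\lceil\delta^{-5}\rceil$, this gives $\|w_n-g_\delta\|\le1$.

Finally take $\xi_{n+1}=o$. Then $w_{n+1}=w_n-\Lambda\Phi(o)$, with $\Lambda=\eta_{n+1}(e^{w_n(o)}-1)$. This number is exponentially large in $1/\delta$, while $n$ and $\|w_n\|$ are polynomial in $1/\delta$. For small $\delta$, this is the required crash. ∎

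*Proof of Proposition 5.1(b).* Take $\rho$ from Lemma A.1. Enlarge $\Lambda_0$ so that $\exp(\Lambda^{1/10}/3)\ge2\Lambda$ for $\Lambda\ge\Lambda_0$, and so that $\sum_{n\ge0}A(2^n\Lambda_0)^{-1/10}\le1/2$. By Lemma A.2, a first crash of size at least $\Lambda_0$ has positive probability. Given this crash, apply Lemma A.1 at the successive stopping times. With conditional probability at least $1/2$, there are infinitely many crashes, each at least twice as large as the previous one. On that event $|\alpha_k|$ is unbounded, and the proof of part (a) gives $\limsup_k\Delta(w_k)=\infty$. ∎
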